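# Monotone Upper Confidence Reinforcement Learning: The Price of Never Getting Worse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning algorithm is monotone if no policy it deploys is worse than the one before. This paper determines the regret that this guarantee costs in episodic Markov decision processes with $S$ states, $A$ actions and horizon $H$. For every transition kernel and every initial policy, we give upper and lower bounds that match up to factors polynomial in $S,A,H$ and logarithmic in the number of episodes $T$. Up to such factors, the minimax regret is $\min\{T,\sqrt{A^HT}\}$, so guaranteed improvement rules out efficient exploration. If drops of size $\eta$ are tolerated, it is $\min\{T,\sqrt{A^HT},\sqrt T+1/\eta\}$. If the kernel is known, an exactly monotone learning curve is compatible with the optimal regret $\tilde O(H\sqrt{SAT})$. The same method makes any regression learner monotone under a bounded Lipschitz loss.

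## 1 Introduction

When a learning system is updated while in service, its users expect each version to be at least as good as the last. Conservative policy iteration (Kakade and Langford, 2002), trust-region policy optimization (Schulman et al., 2015) and constrained policy optimization (Achiam et al., 2017) are built around this guarantee of *monotonic improvement*.

However, such methods are known to reach a global optimum efficiently only under coverage assumptions. Upper confidence algorithms (Jaksch et al., 2010; Azar et al., 2017) have polynomial regret without these assumptions, but they may follow a good policy with a very bad one. To our knowledge, it has remained open whether one algorithm can have both properties, and what the best regret of a monotone algorithm is.

We start from the approach of Zheng and Ratliff (2020) to constrained Markov decision processes (MDPs). They collect data with a baseline policy, treat the objective optimistically and the constraints pessimistically, and bound the cost of pessimism by interpolating between the baseline and an optimal policy. Monotonicity is also a constraint with unknown coefficients. Its difficulty is that the threshold is the value of the current policy, so the one policy known to be feasible has no slack.

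We use interpolation in three ways. It limits the loss from an optimistic policy. It holds back part of a certified improvement, which then pays for later policy changes. Finally, with a negative weight, it cancels the expected damage of a mistaken update exactly.

**Contributions.**

- We introduce M-UCRL (Algorithm 1), which starts from any baseline and does not know the kernel. It is monotone with high probability (Theorem 3). Its regret (Theorem 5) matches a lower bound (Theorem 7) up to polynomial factors, for every kernel and baseline.
- We obtain exactly monotone expected learning curves. With a known kernel, the regret is optimal up to logarithms (Theorem 9).
- We determine the minimax regret, up to polynomial factors, for every tolerance $\eta\ge0$ (Theorem 11).
- We address the question of Bousquet et al. (2022) on monotone learning beyond classification. It is possible for bounded Lipschitz losses (Corollary 10), and impossible for some bounded losses (Proposition 12).

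**Organization.** Section 2 discusses earlier work. Section 3 gives the model and the algorithm, and Section 4 the analysis. Section 5 works out two hard examples, and Section 6 concludes.

## 2 Related Work

Conservative policy iteration improves with high probability at each update. It uses order $\epsilon^{-4}$ samples to reach accuracy $\epsilon$, and its guarantee depends on a distribution mismatch coefficient. Pirotta et al. (2013), Thomas et al. (2015) and Papini et al. (2022) give other certified updates. These works analyze particular methods, whereas our lower bound covers all monotone algorithms. The last-iterate guarantees of Liu et al. (2024) make an upper bound on the error decrease, but the error itself may rise.

Another line of work keeps performance above a fixed threshold that a baseline meets with slack. It includes conservative bandits and MDPs (Wu et al., 2016; Garcelon et al., 2020; Li et al., 2023) and MDPs with hard constraints (Zheng and Ratliff, 2020; Liu et al., 2021; Zuo and Stradi, 2026). Diluting an optimistic decision with a safe one is standard there; see also Hutchinson et al. (2024). Our $1/\eta$ term is the analogue of the additive term of Wu et al. Our exponential term appears in Xiao et al. (2022) for data collected by a fixed policy. We show that adaptive algorithms inherit it if they are monotone.

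In supervised learning, monotone learning curves were sought by Devroye et al. (1996) and Viering et al. (2019). Mhammedi (2021) obtained monotonicity with high probability. Pestov (2022) and Bousquet et al. (2022) obtained it in expectation for classification, the latter at an additive cost $O(\sqrt{\log t/t})$. They pay for mistaken updates by gradually removing noise from the predictor, and our reserve of the baseline adapts that device.

Finally, improvement in expectation is called absolute expediency in the theory of learning automata (Lakshmivarahan and Thathachar, 1973). Börgers et al. (2004) observed that such a rule cannot move on average when all actions are equally good. Our lower bound uses this observation. For multi-armed bandits, linear updates of this kind can attain $\sqrt T$ regret (Zimmert and Marinov, 2024), and we claim no novelty for that case.

## 3 Monotone Upper Confidence Reinforcement Learning Algorithm

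### 3.1 Monotone Learning in Markov Decision Processes

An MDP has $S$ states, $A\ge2$ actions, horizon $H$ and a fixed start state. We write $x=(h,s,a)$ for a step, state and action, and $D=SAH$ for the number of such triples. A visit to $x$ produces, independently of the past, a reward in $[0,1]$ with mean $r(x)$ and a next state drawn from $P(\cdot|x)$.

A policy may randomize and may depend on earlier states and actions in the episode. Its occupation measure $y^\pi(x)$ is the probability of visiting $x$. Occupation measures form the polytope $\mathcal Y$ of nonnegative solutions to the flow equations. The value and the gap of a policy are
$$J(\pi)=r^\top y^\pi,\qquad \Delta(\pi)=\max_{\pi'}J(\pi')-J(\pi).$$
The mixture $\lambda\pi+(1-\lambda)\pi'$ tosses a coin at the start of the episode. Both $y^\pi$ and $J(\pi)$ are linear under mixing.

An algorithm deploys policies $\pi_1,\dots,\pi_T$, one per episode, and sees only the resulting trajectories and rewards. Its first policy is fixed in advance. We call it the *baseline* and write $\pi_0=\pi_1$. The regret is $\sum_{t\le T}\Delta(\pi_t)$.

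**Definition 1.** An algorithm is *$(\delta,\eta)$-monotone* on a class of MDPs if, in each of them, with probability at least $1-\delta$,
$$J(\pi_t)\ge J(\pi_{t'})-\eta\quad\text{for all }t'<t\le T.$$
It is *$\delta$-monotone* if this holds with $\eta=0$. It is *monotone in mean* if $\mathbb E J(\pi_t)$ is nondecreasing in $t$ in each MDP of the class.

Let $q(x)=y^{\pi_0}(x)$ and $m(x)=\max_\pi y^\pi(x)$. Our bounds are stated in terms of
$$\Gamma(t)=\max_x\ m(x)\min\{1,(t\,q(x))^{-1/2}\}.$$
This quantity is large when some triple is easy to reach but rarely visited by the baseline.

**Remark.** *The function $\sqrt t\,\Gamma(t)$ is nondecreasing. Some first-step triple has $m=1$ and $q\le1/2$, so $\Gamma(t)\ge\min\{1,\sqrt{2/t}\}$. A triple with $q>m/2$ contributes at most this amount. Hence the maximum is always attained at a triple with $q\le m/2$.*

### 3.2 The M-UCRL Algorithm

Set
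$$L=S+\log(4DT^2/\delta),\qquad K=D(2+\lceil\log_2T\rceil),\qquad \Lambda=4LDH^5,\qquad \Phi=K^{3/2}\sqrt\Lambda .$$
Thus $\Phi=\tilde O(S^{5/2}A^2H^{9/2})$.

Given visit counts $n(x)$, let $\hat r$ and $\hat P$ be the empirical estimates. For unvisited triples, take $\hat r=0$ and $\hat P$ arbitrary. Let $\hat y^\pi$ and $\hat J$ be the occupation measure and value in the empirical MDP. Define
$$b(x)=\min\{1,\sqrt{L/n(x)}\},\qquad W(\pi)=H\,b^\top\hat y^\pi .$$
The algorithm runs in epochs. A subscript $k$ means that a quantity is computed at the start of epoch $k$.

> **Algorithm 1 (M-UCRL).** Input: $\pi_0$, $T$, $\delta$. For epochs $k=1,2,\dots$:
>
> 1. *Optimism.* Find $\pi_k^+\in\arg\max_\pi(\hat J_k+W_k)(\pi)$ by dynamic programming. Put $w_k=2W_k(\pi_k^+)$.
> 2. *Pessimism.* If the algorithm has not yet launched, compute
> $$g_k=(\hat J_k-W_k)(\pi_k^+)-(\hat J_k+W_k)(\pi_0),\qquad e_k=w_k+2W_k(\pi_0).$$
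> If $g_k\ge4Ke_k$, *launch*: set $k_0=k$ and $g=g_k$.
> 3. *Interpolation.* Before the launch, set $\sigma_k=\pi_0$. From the launch on, let $i\in\{k_0,\dots,k\}$ minimize $w_i$, and set
> $$\varepsilon_k=w_i,\qquad\gamma_k=\varepsilon_k/w_k,\qquad\nu_k=(1-\gamma_k)\pi_i^++\gamma_k\pi_k^+,$$
> $$\beta_k=2(K-k)\varepsilon_k/g,\qquad\sigma_k=\beta_k\pi_0+(1-\beta_k)\nu_k .$$
> 4. Deploy $\sigma_k$ until the count of some triple $x$ reaches $\max\{1,2n_k(x)\}$.

Each triple ends at most $1+\log_2T$ epochs, so there are at most $K$ epochs. The sequence $\varepsilon_k$ is nonincreasing and $\varepsilon_{k_0}\le e_{k_0}\le g/(4K)$. Hence $0\le\beta_k\le1/2$, and the algorithm is well defined.

The weight $\beta_k$ is a reserve. The baseline is kept after it is known to be suboptimal, because removing some of it gives a certain gain whenever one is needed.

## 4 Analysis: Monotonicity Guarantees and Regret Bounds

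We first prove monotonicity, and then the upper and lower bounds on regret. We then treat monotonicity in mean. Throughout, $G=\Delta(\pi_0)$.

### 4.1 Monotonicity Guarantees

**Lemma 2.** *For any algorithm, the following event $\mathcal E$ has probability at least $1-\delta$.*

*(a) At all times and for all $x$, both $|\hat r(x)-r(x)|$ and the total variation distance between $\hat P(\cdot|x)$ and $P(\cdot|x)$ are at most $b(x)$.*

*(b) In every interval $I$ of episodes, every $x$ is visited at least $\frac12\sum_{t\in I}y^{\pi_t}(x)-L$ times.*

*On $\mathcal E$, every policy satisfies*
$$|J(\pi)-\hat J(\pi)|\le W(\pi)\le H^2\,b^\top y^\pi. \tag{1}$$
*The same holds for the process started from any step and state.*

*Proof.* Apply Hoeffding's inequality to the first $n$ samples of each triple, for the reward and for each set of next states. Then (a) fails with probability at most $DT(2+2^S)e^{-2L}\le\delta/2$.

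An indicator $V$ with conditional mean $p$ satisfies $\mathbb E e^{p/2-V}\le1$. By iterating this and applying Markov's inequality, (b) fails for a given triple and interval with probability at most $e^{-L}$. A union bound gives $DT^2e^{-L}\le\delta/2$.

For (1), couple the trajectories of $\pi$ under $P$ and $\hat P$ so that, after a common visit to $x$, they separate with probability at most $b(x)$. They separate at all with probability at most $\min\{b^\top y^\pi,b^\top\hat y^\pi\}$, and they share their first step. So for $f\in[0,1]^D$,
$$|f^\top(y^\pi-\hat y^\pi)|\le(H-1)\min\{b^\top y^\pi,b^\top\hat y^\pi\}.$$
Taking $f=r$ and adding $|(r-\hat r)^\top\hat y^\pi|\le b^\top\hat y^\pi$ gives the first inequality. Taking $f=b$ gives the second. The argument does not depend on the starting point. ∎

**Theorem 3.** *M-UCRL is $\delta$-monotone on the class of all MDPs.*

*Proof.* Work on $\mathcal E$. The optimal value is at most $(\hat J_k+W_k)(\pi_k^+)$, so (1) gives
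$$\Delta(\pi_k^+)\le w_k,\qquad g_k\le G\le g_k+e_k. \tag{2}$$
At the launch this yields $g\le G\le3g/2$. For $k\ge k_0$ we have $\Delta(\nu_k)\le\varepsilon_k+\gamma_kw_k=2\varepsilon_k$, and therefore
$$\beta_kG\le\Delta(\sigma_k)\le\beta_kG+2\varepsilon_k. \tag{3}$$

Before the launch, the policy does not change. At the launch, $\Delta(\sigma_{k_0})\le G/2+g/(2K)\le G$. For $k>k_0$, the inequality $\varepsilon_{k-1}\ge\varepsilon_k$ gives $\beta_{k-1}-\beta_k\ge2\varepsilon_k/g\ge2\varepsilon_k/G$. By (3),
$$\Delta(\sigma_k)\le\beta_{k-1}G\le\Delta(\sigma_{k-1}).\qquad∎$$

### 4.2 Regret Analysis of M-UCRL

The next lemma shows that an epoch is short if it gives weight to an uncertain policy. Let $d_k$ be the length of epoch $k$. Note that $L/b(x)^2=\max\{L,n(x)\}$.

**Lemma 4.** *Suppose that $d\,y^\sigma(x)\le4L/b(x)^2$ for all $x$, and that $y^\sigma\ge\lambda y^\pi$. Then*
$$H^2b^\top y^\pi\le\sqrt{\Lambda/(\lambda d)}.$$
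*On $\mathcal E$, the first hypothesis holds for $(d,\sigma,b)=(d_k,\sigma_k,b_k)$.*

*Proof.* The hypotheses give $b(x)y^\pi(x)\le2\sqrt{Ly^\pi(x)/(\lambda d)}$. Sum over $x$ and use $\sum_x\sqrt{y^\pi(x)}\le\sqrt{DH}$.

In epoch $k$, the triple $x$ is visited at most $\max\{1,n_k(x)\}$ times. Lemma 2(b) then gives $d_ky^{\sigma_k}(x)\le2\max\{1,n_k(x)\}+2L\le4L/b_k(x)^2$. ∎

**Theorem 5.** *With probability at least $1-\delta$, M-UCRL satisfies*
$$\Delta(\pi_t)\le20\,\Phi\,\Gamma(t)\quad\text{for all }t\le T,$$
*and its regret is at most $40\,\Phi\,T\,\Gamma(T)$. The regret incurred from the launch on is at most $18\Phi\sqrt T$.*

*Proof.* Work on $\mathcal E$. Let $\tau$ be the number of episodes before the launch, with $\tau=T$ if there is none.

*After the launch.* By (3) and $G\le3g/2$, we have $\Delta(\sigma_k)\le3K\varepsilon_k$. The policy $\sigma_k$ gives weight at least $\gamma_k/2$ to $\pi_k^+$. So (1) and Lemma 4 give $\gamma_kd_kw_k^2\le8\Lambda$, and hence $d_k\varepsilon_k^2\le8\Lambda$.

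If episode $t>\tau$ lies in epoch $k$, then $t-\tau\le\sum_{i=k_0}^kd_i\le8K\Lambda/\varepsilon_k^2$. Thus
$$\Delta(\pi_t)\le9\Phi/\sqrt{t-\tau}. \tag{4}$$
Summing proves the last claim.

*Up to the launch.* Let episode $t\le\tau+1$ lie in epoch $k$. The first $t-1$ episodes used $\pi_0$ and visited $x$ at most $2n_k(x)$ times. By Lemma 2(b),
$$t\,q(x)\le4n_k(x)+2L+1\le7L/b_k(x)^2 .$$
Hence $b_k(x)\le\sqrt{7L}\min\{1,(tq(x))^{-1/2}\}$. By (1) and $K\ge2D$, every policy satisfies
$$W_k(\pi)\le H^2D\sqrt{7L}\,\Gamma(t)\le\sqrt{K\Lambda}\,\Gamma(t).$$
In particular, $e_k\le4\sqrt{K\Lambda}\,\Gamma(t)$.

*Combining the bounds.* There are three cases.

- If $t\le\tau$, the launch test failed, so (2) gives $G\le5Ke_k\le20\Phi\Gamma(t)$.
- If $\tau<t\le2\tau$, then $\Delta(\pi_t)\le3Ke_{k_0}\le12\Phi\Gamma(\tau+1)\le12\sqrt2\,\Phi\Gamma(t)$.
- If $t>2\tau$, then (4) and $\Gamma(t)\ge t^{-1/2}$ give $\Delta(\pi_t)\le9\sqrt2\,\Phi\Gamma(t)$.

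The regret bound follows from $\Gamma(t)\le\sqrt{T/t}\,\Gamma(T)$. ∎

A positive tolerance allows exploration before the launch.

**Proposition 6.** *Let $\eta>0$. Modify M-UCRL so that before the launch it deploys*
$$\sigma_k=(1-\lambda_k)\pi_0+\lambda_k\pi_k^+,\qquad\lambda_k=\min\{1/2,\ \eta/(10Ke_k)\}.$$
*The result is $(\delta,\eta)$-monotone. With probability at least $1-\delta$, its regret is at most $38\Phi\sqrt T+400\Phi^2/\eta$.*

*Proof.* Work on $\mathcal E$. Before the launch, (2) shows that $\pi_0$ and $\pi_k^+$ both have gap at most $5Ke_k$. So $|J(\sigma_k)-J(\pi_0)|\le\eta/2$. From the launch on, the earlier arguments are unchanged: the values are nondecreasing and at least $J(\pi_0)$, and the regret is at most $18\Phi\sqrt T$. This proves the first claim.

Before the launch, $\sigma_k$ gives weight $2\lambda_k$ to $(\pi_0+\pi_k^+)/2$, for which $W_k=e_k/4$. Lemma 4 gives $\lambda_kd_ke_k^2\le8\Lambda$. Considering the two possible values of $\lambda_k$, we get
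$$d_ke_k\le4\sqrt{\Lambda d_k}+80K\Lambda/\eta .$$
The regret of these epochs is at most $5K\sum_kd_ke_k\le20\Phi\sqrt T+400\Phi^2/\eta$. ∎

### 4.3 A Matching Lower Bound

**Theorem 7.** *Fix any kernel $P$ and baseline $\pi_0$. Consider an algorithm that may know $P$ and that, on the MDPs with kernel $P$, is either monotone in mean or $\delta$-monotone with $\delta\le1/4$. Then for some Bernoulli rewards,*
$$\mathbb E\,\Delta(\pi_t)\ge\Gamma(T)/20\quad\text{for all }t\le T.$$

*Proof.* Choose $x$ attaining $\Gamma(T)$ with $q\le m/2$, where $q=q(x)$ and $m=m(x)$. In the MDP $M_\theta$, the reward is Bernoulli with mean $1/2+\theta$ at $x$ and mean $1/2$ elsewhere. Then
$$J(\pi)=H/2+\theta\,y^\pi(x).$$
Let $\mathbb P_\theta$ be the law of the whole run, including the algorithm's randomness. The divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1) gives, for $|\theta|\le1/4$,
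$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\mathbb E_0[\text{visits to }x]\cdot\mathrm{kl}(\tfrac12,\tfrac12+\theta)\le\tfrac83\theta^2\,\mathbb E_0[\text{visits to }x].$$
In particular, $\mathbb P_\theta\to\mathbb P_0$ in total variation as $\theta\to0$. Put $\theta_*=\frac15\min\{1,(Tq)^{-1/2}\}$. By Pinsker's inequality,
$$\mathbb E_0[\text{visits to }x]\le Tq\quad\Longrightarrow\quad\mathrm{TV}(\mathbb P_0,\mathbb P_{\theta_*})\le1/4. \tag{5}$$

Suppose the algorithm is monotone in mean. For $\theta<0$, this forces $\mathbb E_\theta y^{\pi_t}(x)\le q$. Letting $\theta\uparrow0$ gives $\mathbb E_0y^{\pi_t}(x)\le q$ for all $t$. By (5), $\mathbb E_{\theta_*}y^{\pi_t}(x)\le q+m/4\le3m/4$. So the expected gap in $M_{\theta_*}$ is at least $\theta_*m/4=\Gamma(T)/20$.

Suppose instead that it is $\delta$-monotone. Let $F$ be the event that $y^{\pi_t}(x)\le q$ for all $t\le T$. Then $\mathbb P_\theta(F)\ge3/4$ for $\theta<0$, and hence for $\theta=0$.

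Modify the algorithm so that, when it first proposes a policy violating $F$, it deploys $\pi_0$ from then on. The probability that no such proposal occurs is unchanged in every MDP, and the modified algorithm satisfies the premise of (5). Therefore $\mathbb P_{\theta_*}(F)\ge1/2$. On $F$, every gap in $M_{\theta_*}$ is at least $\theta_*m/2$, which gives the claim. ∎

**Remark.** *The proof only uses that the algorithm does not fall below its first policy. By Theorems 3 and 5, improving at every update with high probability costs at most a polynomial factor more than this weaker requirement.*

### 4.4 Exact Monotonicity in Mean

A pessimistic test sometimes accepts a worse policy, and this can lower the expected value. We cancel the effect by occasionally moving *away* from a rejected policy. If the current policy can be written as
$$\pi=\kappa\pi'+(1-\kappa)\pi^-,$$
where $\pi'$ is the challenger, we call $\pi^-$ the *recoil*.

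**Lemma 8.** *Let the options "keep", "switch" and "recoil" have unknown values $v$, $v+\mu$ and $v-\kappa\mu/(1-\kappa)$, where $\kappa\in(0,1/2]$ is known. Let $X_1,\dots,X_N$ be i.i.d. with mean $\mu$ and $|X_i|\le B$, where $B$ is known. Fix $\zeta\in(0,1)$ and put $\iota=\log(1/(\kappa\zeta))$. There is a randomized rule for choosing an option such that:*

*(a) The expected value of the choice is at least $v$.*

*(b) With probability at least $1-4\zeta$, the rule does not recoil, switches only if $\mu\ge0$, and keeps only if*
$$\mu\le4\sqrt{B\,\mathbb E|X_1|\,\iota/N}+4B\iota/N. \tag{6}$$

*Proof.* Independently for each $i$, let $Y_i=\operatorname{sign}X_i$ with probability $|X_i|/B$, and let $Y_i=0$ otherwise. Put $M=\sum_i|Y_i|$ and $Z=\sum_iY_i$. Given $M$, the variable $Z$ is a sum of $M$ i.i.d. signs whose mean has the sign of $\mu$.

Let $\varphi=\Pr\{Z>\sqrt{2M\iota}\mid M\}$. Let $\alpha$ be the same probability for fair signs, which the rule can compute. By stochastic domination, $\mu(\varphi-\alpha)\ge0$. By Hoeffding's inequality, $\alpha\le\kappa\zeta$.

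The rule switches if $Z>\sqrt{2M\iota}$. If it does not switch, it recoils with probability
$$\frac{\alpha(1-\kappa)}{\kappa(1-\alpha)}\le\zeta,$$
and otherwise keeps. Given $M$, the expected change in value is
$$\mu\varphi-\mu(1-\varphi)\frac{\alpha}{1-\alpha}=\frac{\mu(\varphi-\alpha)}{1-\alpha}\ge0 .$$
This proves (a).

A recoil has probability at most $\zeta$, and so does a switch when $\mu<0$. Let $p=\mathbb E|X_1|/B$. By Bernstein's inequality, with probability at least $1-2\zeta$,
$$M\le2Np+2\iota,\qquad Z\ge N\mu/B-\sqrt{2Np\iota}-4\iota/3 .$$
If the rule keeps, then $Z\le\sqrt{2M\iota}\le2\sqrt{Np\iota}+2\iota$, and (6) follows. ∎

We combine this test with phased elimination (Even-Dar et al., 2006; Lattimore and Szepesvári, 2020).

**Theorem 9.** *In each setting below there is an algorithm that is both monotone in mean and $\delta$-monotone, and that satisfies the stated bound for all $t\le T$ with probability at least $1-\delta$.*

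*(a) Known kernel:* $\ \Delta(\pi_t)=O\big(H\sqrt{SA\log(DT/\delta)/t}\big)$.

*(b) Unknown kernel:* $\ \Delta(\pi_t)=O\big(H\sqrt{\Lambda A^H/t}\big)$.

*Proof.* Let $\zeta=\delta/(6T)$. In phase $j\ge1$, put $N=2^j$ and deploy the current policy for $2N$ episodes. The first half determines a challenger. The second half supplies the samples for Lemma 8, which selects the next policy. After a recoil, the policy is never changed again.

In both settings, we verify the hypotheses of Lemma 8 for *every* outcome of the earlier episodes. Phase boundaries are deterministic, so Lemma 8(a) then gives monotonicity in mean. We will also have $\mathbb E|X_1|\le2H$. Since $\mu\le H$, inequality (6) then implies
$$\mu\le10\sqrt{HB\iota/N}. \tag{7}$$

*(a)* We maintain nonempty polytopes $\mathcal Y=\mathcal Y_0\supseteq\mathcal Y_1\supseteq\cdots$. The *center* of $\mathcal Y_i$ maximizes $\sum_x\log y(x)$ over $\mathcal Y_i$, where the sum omits coordinates that vanish on all of $\mathcal Y_i$. The baseline realizes the center of $\mathcal Y_0$.

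Until a recoil, the occupation measure $y$ in phase $j$ is the center of some $\mathcal Y_i$ with $i<j$. First-order optimality gives, with $0/0=0$,
$$\sum_xy'(x)/y(x)\le D\quad\text{for all }y'\in\mathcal Y_{j-1}. \tag{8}$$

Take $\kappa=1/D$. For $y(x)>0$, let $\hat r(x)$ be the total reward at $x$ in the first half, divided by $Ny(x)$ and capped at 1. By Bernstein's inequality and $|\hat r-r|\le1$, with probability at least $1-2\zeta$ all these triples satisfy $|\hat r(x)-r(x)|\le3\sqrt{\iota/(Ny(x))}$. By Cauchy–Schwarz and (8), every $y'\in\mathcal Y_{j-1}$ then has
$$|(\hat r-r)^\top y'|\le\epsilon:=3\sqrt{HD\iota/N}.$$

Let $\mathcal Y_j$ consist of the points of $\mathcal Y_{j-1}$ whose estimated value is within $2\epsilon$ of the largest. While the estimates are accurate, an optimal point survives and every survivor has gap at most $4\epsilon$.

The challenger is the center $y'$ of $\mathcal Y_j$. By (8), the vector $(y-\kappa y')/(1-\kappa)$ is nonnegative. It satisfies the flow equations, so it defines the recoil. For an episode with triples $x_h$ and rewards $R_h$, take
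$$X=\sum_h\Big(\frac{y'(x_h)}{y(x_h)}-1\Big)R_h .$$
Then $\mathbb EX=r^\top(y'-y)$ and $\mathbb E|X|\le2H$. By (8), $|X|\le B:=D$. When nothing fails, (7) shows that the next policy has gap at most $22\sqrt{HD\iota/N}$.

*(b)* We maintain nested nonempty sets of *active* actions at each $(h,s)$. Initially all actions are active. Call a policy active if it uses only active actions. The baseline is uniform over all actions. Until a recoil, the current policy is uniform over the active sets of some earlier time. Hence every active policy has a known trajectory likelihood ratio of at most $A^H$ with respect to it.

Build the empirical MDP from the first half of the phase. Apply Lemma 2 with $\zeta$ in place of $\delta$, which changes $L$ and $\Lambda$ by a constant factor. Lemma 2(b) gives the first hypothesis of Lemma 4 with $d=N$. So every active policy satisfies
$$H^2b^\top y^\pi\le\sqrt{\Lambda A^H/N}. \tag{9}$$

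Let $\hat Q$ be the optimal action value in the empirical MDP restricted to active actions. Let $\omega(h,s)$ be the largest value of $W$ over active policies started at $(h,s)$. Remove $a$ if
$$\hat Q(h,s,a)<\max_{a'\text{ active}}\hat Q(h,s,a')-2\omega(h,s).$$

Suppose all optimal actions are active. Then (1) gives $|\hat Q-Q^*|\le\omega$ on active actions, where $Q^*$ is the true optimal action value. So optimal actions survive, and each surviving action is suboptimal by at most $4\omega(h,s)$. By the performance difference identity, a policy $\pi$ that uses only surviving actions has
$$\Delta(\pi)\le4\sum_h\mathbb E^\pi\omega(h,s_h).$$
Let $\tilde\pi$ follow $\pi$ before step $h$, and then maximize the true expected remaining sum of $b$ over the previously active actions. By (1), $\mathbb E^\pi\omega(h,s_h)\le H^2b^\top y^{\tilde\pi}$. So (9) gives $\Delta(\pi)\le4H\sqrt{\Lambda A^H/N}$.

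The challenger is uniform over the surviving actions. Take $\kappa=A^{-H}$. Along a partial trajectory, let $p$ and $p'$ be the products of the action probabilities of the current policy and of the challenger. The numbers $(p-\kappa p')/(1-\kappa)$ are nonnegative and consistent under summation over the last action. They therefore define a policy, which is the recoil under every kernel.

Let $X$ be the return of the episode times $(p'/p-1)$. Its mean is the difference of the two values, $\mathbb E|X|\le2H$, and $|X|\le B:=HA^H$. Since $\iota\le\Lambda$, inequality (7) shows that the next policy has gap $O(H\sqrt{\Lambda A^H/N})$ when nothing fails.

In both settings, each phase fails with probability at most $6\zeta$. If no phase fails, the values never decrease, by Lemma 8(b). An episode $t$ in phase $j+1$ has $t<8\cdot2^j$, and the bounds are trivial in phase 1. ∎

**Remark.** *Part (a) gives regret $\tilde O(H\sqrt{SAT})$. For $H\ge2$ and $T\ge SA$, this order is necessary even without monotonicity. With uniformly random transitions, the MDP contains $S(H-1)$ separate $A$-armed bandits with about $T/S$ rounds each.*

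### 4.5 Specializing to Supervised Learning

Suppose examples $(u,z)$ are i.i.d., predictions lie in $[0,1]$, and the loss $\ell(p,z)\in[0,1]$ is Lipschitz in $p$ with a fixed constant. This covers squared and absolute loss with labels in $[0,1]$. Write $\mathcal L(f)$ for the risk of a predictor $f$. Fix any learner, and let $\mathcal L_N$ be its expected risk on $N$ examples.

**Corollary 10.** *There is a randomized learner whose expected risk is nonincreasing in the sample size $t$ for every distribution. For $t\ge4$, this risk is at most*
$$\mathcal L_N+O\Big(\sqrt{\mathcal L_N\log t/t}+\log t/t\Big)$$
*for some $N\in[t/8,t]$ that depends only on $t$.*

*Proof.* We use predictors that map each $u$ to a distribution on the dyadic rationals, and compare them pointwise. Let $Q_j=\{i2^{-j}:1\le i\le2^j\}$. The baseline ignores $u$ and predicts from $f_0=\sum_{j\ge1}2^{-j}\,\mathrm{Unif}(Q_j)$.

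In phase $j$, train the given learner on $N=2^j$ new examples, and round its predictions to $Q_j$ to obtain $\hat f$. The challenger is
$$f'=(1-2^{-j})\hat f+2^{-j}f_0\le4^jf_0 .$$
It satisfies $\mathbb E\mathcal L(f')\le\mathcal L_N+O(1/N)$.

Suppose inductively that the current predictor satisfies $f\ge2^{-(j-1)}f_0$. With $\kappa=8^{-j}$ we have $\kappa f'\le f/2$. So the recoil $(f-\kappa f')/(1-\kappa)$ is a predictor, and all three options are at least $2^{-j}f_0$. The induction therefore continues even after a recoil.

Apply Lemma 8 to $N$ further examples, with $B=1$ and $\zeta=1/N$. Here $X$ is the loss of $f$ minus the loss of $f'$, and the values are negative risks. At sample size $t$, output the predictor from the last completed phase, or $f_0$ if there is none. Lemma 8(a) gives monotonicity.

Since $\mathbb E|X|\le\mathcal L(f)+\mathcal L(f')=\mu+2\mathcal L(f')$, inequality (6) implies
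$$\mu=O\Big(\sqrt{\mathcal L(f')\log N/N}+\log N/N\Big).$$
The failure event adds at most $4/N$ to the expected risk. Jensen's inequality finishes the proof. ∎

The same proof applies to any loss in $[0,1]$ on a fixed finite set of predictions, with $f_0$ uniform and $\kappa$ equal to $2^{-j}$ divided by the size of the set.

## 5 Illustrative Examples

### 5.1 Two-State Combination Lock

Let the states be *on* and *off*, and start in *on*. For a code $c\in[A]^H$, the state stays *on* after step $h$ only if action $c_h$ is played. The state *off* is absorbing.

The triple $x_c=(H,\textit{on},c_H)$ has $m(x_c)=1$. For any baseline, $q(x_c)$ is the probability of playing $c$ when shown only the state *on*. These probabilities sum to one over $c$. So some lock has $q(x_c)\le A^{-H}$.

**Theorem 11.** *Let $S,A\ge2$, $\delta\in(0,1/4]$ and $\eta\ge0$. With $1/0=\infty$, put*
$$R=\min\big\{T,\ \sqrt{A^HT},\ \sqrt T+1/\eta\big\}.$$
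*Over all MDPs of the given size, the minimax expected regret of $(\delta,\eta)$-monotone algorithms is at least $\Omega(R)$ and at most $\mathrm{poly}(S,A,H,\log(T/\delta))\cdot R$. The bounds for $\eta=0$ also hold for algorithms that are monotone in mean.*

*Proof.* For the upper bound, run the algorithms with confidence parameter $\min\{\delta,1/T\}$. A constant policy has regret at most $HT$. The uniform baseline has $q\ge A^{-H}m$, so $\Gamma(T)\le\sqrt{A^H/T}$, and Theorem 5 gives the second term. Proposition 6 gives the third. Theorem 9(b) covers monotonicity in mean.

For $\eta=0$, the lower bound is Theorem 7 applied to the lock above. For $\eta>0$, use the same lock and the MDPs $M_{\pm\theta}$ at $x_c$, with
$$\theta=\tfrac1{200}\min\{1,\ \sqrt{A^H/T},\ 1/(\eta T)\}.$$
Let $F$ be the event that $y^{\pi_t}(x_c)\le q+\eta/\theta$ for all $t$. Then $\mathbb P_{-\theta}(F)\ge3/4$. Modify the algorithm as in Theorem 7. Since $\mathrm{kl}(\frac12-\theta,\frac12+\theta)\le16\theta^2$, the modified algorithm satisfies
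$$\mathrm{KL}(\mathbb P_{-\theta}\|\mathbb P_\theta)\le16T(q\theta^2+\eta\theta)<1/8 .$$
Pinsker's inequality gives $\mathbb P_\theta(F)\ge1/2$.

If $\eta\le\theta/4$, then on $F$ every gap in $M_\theta$ is at least $\theta/4$. So the expected regret is at least $T\theta/8$. If $\eta>\theta/4$, then $T\theta^2<4\eta\theta T<1$, so $T\theta\le\sqrt T$.

Every algorithm also has worst-case regret $\Omega(\sqrt T)$, since the class contains two-armed bandits. In both cases the worst-case regret is therefore $\Omega(\max\{\sqrt T,T\theta\})=\Omega(R)$. ∎

### 5.2 A Loss with No Covering Baseline

Corollary 10 uses a baseline that gives positive weight to an approximation of every prediction. Some assumption on the loss is necessary.

**Proposition 12.** *There are a loss with values in $[0,1]$ and a learner with the following property. Let any other learner have nonincreasing expected risk from a fixed sample size $t_0$ on, for all distributions. Then on some distribution its expected risk is $1/2$ for all $t\ge t_0$, while the first learner's risk is eventually $1/4$.*

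*Proof.* Predictions are real polynomials $p$. The loss on an example $(u,v,z)\in\mathbb R^2\times\{0,1\}$ is $z$ if $p(u)=v$, and $1/2$ otherwise.

Under the distribution $\mathcal D_{p^*,\theta}$, let $u$ be uniform on $[0,1]$, let $v=p^*(u)$, and let $z$ be an independent Bernoulli variable with mean $\theta$. Then $p^*$ has risk $\theta$, and every other polynomial has risk $1/2$. The first learner interpolates with the lowest possible degree. It returns $p^*$ almost surely once $t>\deg p^*$.

Draw $p^*$ with $t_0+1$ independent Gaussian coefficients. Given $t_0$ examples, its conditional law has no atoms. So there is a fixed $p^*$ that the monotone learner outputs with probability zero from $t_0$ examples of $\mathcal D_{p^*,3/4}$.

On this distribution $p^*$ is the only suboptimal prediction. Monotonicity therefore keeps its probability at zero for all $t\ge t_0$. By absolute continuity, the same holds under $\mathcal D_{p^*,1/4}$, where $p^*$ has risk $1/4$. ∎

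## 6 Conclusion

In the worst case over rewards, a monotone algorithm learns only as fast as the coverage of its first policy allows. With a known kernel, that policy can be chosen well, and monotonicity costs only logarithmic factors. With an unknown kernel, the cost is exponential in the horizon. For M-UCRL, any exponential cost is paid before the first certified improvement, and the regret afterwards is polynomial.

Several limitations remain. The factor $\Phi$ is large, and we do not determine the optimal polynomial dependence on $S$, $A$ and $H$ for unknown kernels. The upper bound for an arbitrary baseline gives monotonicity with high probability; we obtain monotonicity in mean only for the baselines of Theorem 9. Our guarantees also concern the values of randomized policies, so a single episode may still follow a poor component of a mixture. Extending the characterization to function approximation is left open.
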